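\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{enumitem}

\newcommand{\At}{\mathrm{At}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\Eu}{\mathbf{E}}
\newcommand{\Es}{\mathbf{E}^{s}}
\newcommand{\Acc}{\mathrm{Acc}}

\begin{document}

\title{Lower Bounds for Base-extension Semantics for Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Modal Base-extension Semantics}
\institute{}
\maketitle

\begin{abstract}
Base-extension semantics explains validity by provability in bases of atomic rules. Eckhardt and Pym extend it to modal logic by means of relations on bases, and observe that euclidean relations do not yield $K5$. In this paper, we determine how large that failure is. Their definition needs two repairs: downward closure must be restricted to consistent bases, and the extension condition must reach maximally-consistent bases. With both, the semantics yields $K$, $KT$, $K4$, and $S4$ as intended. We show that validity over its euclidean relations is coNEXPTIME-complete, whereas $K5$ is in coNP, and that it cannot be axiomatized, with modus ponens and necessitation, by schemes in boundedly many letters. The same holds for its substitution-closed part, every axiomatization of which also needs infinitely many non-canonical axioms. With the first repair alone, validity is coNEXPTIME-hard already for the relations intended for $K$, $KT$, $K4$, and $S4$, even on instances of classical tautologies.
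\end{abstract}

\section{Introduction}

Proof-theoretic semantics seeks to account for the logical constants without taking truth in a model as primitive. In base-extension semantics (B-eS), the starting point is a \emph{base} of inference rules for atoms, and compound formulas are evaluated by considering extensions of that base. Sandqvist \cite{Sandqvist2009} obtained classical propositional logic in this way. Makinson \cite{Makinson2014} analysed that result by matching maximally-consistent bases with classical valuations.

Eckhardt and Pym \cite{EP} add the operator $\square$, interpreted by a \emph{modal relation} on the set of all bases. Their proposal is that a frame condition, imposed on modal relations, should give the logic that it gives in Kripke semantics. They state this for $K$, $KT$, $K4$, and $S4$, observe that the axiom $\lozenge\phi\to\square\lozenge\phi$ fails for euclidean relations, and suggest correspondence results in the style of Sahlqvist's theorem as future work. In \cite{EPS5}, they note that a modal relation that is an equivalence relation collapses to a universal one, and they obtain $S5$ from a different class of relations. That approach is extended to public announcements in \cite{EPPAL}. Buzoku and Pym \cite{BP} treat intuitionistic modal logics using labelled formulas. To our knowledge, the logic that euclidean modal relations do determine has not been identified in this literature.

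One might expect it to be a mild weakening of $K5$, obtained by replacing one axiom with another. The purpose of this paper is to show that it is far from that. Our results concern two readings of the definition in \cite{EP}. Taken literally, that definition is satisfied by no relation, so throughout we restrict its condition $(d)$ to consistent bases, as the constructions in \cite{EP} do. Its condition $(c)$ is weaker than the property that the proofs in \cite{EP} use. We call a modal relation \emph{strong} if it has that property.

Let $\Eu$ be the set of formulas valid for all euclidean strong modal relations, and let $\Es$ be the set of formulas all of whose substitution instances are in $\Eu$. We prove the following.
\begin{enumerate}
\item Both $\Eu$ and $\Es$ are coNEXPTIME-complete (Theorem \ref{thm:complexity}). Hence, without any complexity-theoretic assumption, neither has a polynomial-time translation into $K5$.
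\item Neither can be axiomatized, with modus ponens and necessitation, by schemes in boundedly many letters, even if some letters may be restricted to atoms (Theorem \ref{thm:width}).
\item Every axiomatization of $\Es$ as a normal modal logic contains infinitely many non-canonical formulas (Theorem \ref{thm:canonical}). In particular, no set of Sahlqvist formulas axiomatizes it.
\item If $(c)$ is left as it is in \cite{EP}, then validity is coNEXPTIME-hard for each of the classes of relations intended for $K$, $KT$, $K4$, $S4$, and $K5$, even on instances of classical tautologies of modal depth one (Theorem \ref{thm:weak}).
\end{enumerate}

The first three results have a common source. Every base that is accessible from a consistent base is accessible from the empty base; this is also what drives the collapse noted in \cite{EPS5}. For a euclidean relation, any two such bases are therefore related, and in a strong relation each such pair has a maximally-consistent witness. Formulas evaluated at these witnesses can constrain all pairs among exponentially many bases.

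Several of our tools are borrowed. Encoding a tiling by a constraint on pairs is familiar from lower bounds for fragments of first-order logic \cite{BGG}. The formulas that resist axiomatization are variants of Hughes' axioms for frames in which every world sees a reflexive world \cite{Hughes}. The method for excluding canonical axiomatizations is due to Hodkinson and Venema \cite{HV}; see also \cite{GH,Kikot}. The proof of the fourth result uses implications that force a binary tree of extensions, in the manner of Statman's lower bound for intuitionistic logic \cite{Statman}.

In Section \ref{sec:bases}, we collect the facts about bases that we need. In Section \ref{sec:modal}, we give the modal semantics, explain the two repairs, and check that strong relations give $K$, $KT$, $K4$, and $S4$. Section \ref{sec:euclid} describes euclidean validity in finite terms. We use this description to settle its complexity in Section \ref{sec:complexity} and to prove the results on axiomatization in Section \ref{sec:axioms}. Finally, in Section \ref{sec:weak}, we return to the original condition $(c)$.

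\section{Bases and Valuations}
\label{sec:bases}

We fix a countably infinite set $\At$ of atoms.

\begin{definition}
A \emph{base rule} $L\Rightarrow p$ consists of a finite, possibly empty, set $L\subseteq\At$ and an atom $p$. A \emph{base} is a set of base rules. We write $\overline{\sB}$ for the least set of atoms closed under the rules of $\sB$. The base $\sB$ is \emph{consistent} iff $\overline{\sB}\neq\At$, and \emph{maximally-consistent} iff it is consistent and has no consistent proper extension.
\end{definition}

A \emph{valuation} is a proper subset of $\At$, thought of as the set of true atoms, and $V$ is the set of all valuations. For $v\in V$, let $\sB_v$ be the set of all base rules under which $v$ is closed. For a base $\sB$ and a non-empty $X\subseteq V$, put
\[
[\sB]=\{v\in V:\sB\subseteq\sB_v\},\qquad \sB_X=\bigcap_{v\in X}\sB_v .
\]
Note that $[\emptyset]=V$ and that $\sB\subseteq\sC$ implies $[\sC]\subseteq[\sB]$. The next lemma is a form of the correspondence used by Makinson \cite{Makinson2014}.

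\begin{lemma}
\label{lem:bases}
The following hold:
\begin{enumerate}
\item $p\in\overline{\sB}$ iff $p\in v$ for all $v\in[\sB]$. The set $[\sB]$ is closed under binary intersection, and it is non-empty iff $\sB$ is consistent.
\item If $X\subseteq V$ is finite, non-empty, and closed under binary intersection, then $[\sB_X]=X$. In particular, $[\sB_v]=\{v\}$.
\item The maximally-consistent bases are exactly the bases $\sB_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets closed under $\sB$ are $\At$ and the members of $[\sB]$. They are closed under intersection and $\overline{\sB}$ is the least of them. This gives (1).

For (2), clearly $X\subseteq[\sB_X]$. Let $u\in[\sB_X]$. As $X$ is finite, there is a finite $L\subseteq u$ s.t., for all $v\in X$, $L\subseteq v$ implies $u\subseteq v$. Let $u'$ be the intersection of those $v\in X$ that include $u$, or $\At$ if there are none. For every $p\in u'$, the rule $L\Rightarrow p$ is in $\sB_X$, and so $p\in u$. Thus $u=u'$ and, since $u\neq\At$, we have $u\in X$.

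For (3), a proper extension $\sC$ of $\sB_v$ has $[\sC]\subseteq\{v\}$ and $v\notin[\sC]$, so it is inconsistent. Conversely, every consistent base is included in some $\sB_v$.
\qed
\end{proof}

\section{Modal Relations}
\label{sec:modal}

Formulas are generated by $\phi::=p\mid\bot\mid\phi\to\phi\mid\square\phi$. We write $\neg\phi$ for $\phi\to\bot$ and $\lozenge\phi$ for $\neg\square\neg\phi$. The other connectives are the usual classical abbreviations. For Kripke semantics and normal modal logics we follow \cite{BdRV}.

\begin{definition}
\label{def:relation}
A \emph{modal relation} is a binary relation $\fR$ on the set of bases s.t.
\begin{enumerate}[label=(\alph*)]
\item every inconsistent base has an $\fR$-successor, and all its successors are inconsistent
\item all successors of a consistent base are consistent
\item if $\sB$ is consistent and $\fR\sB\sC$, then $\sB$ is maximally-consistent or $\fR\sD\sC$ for some $\sD\supsetneq\sB$
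\item if $\sB$ is consistent, $\fR\sB\sC$, and $\sD\subseteq\sB$, then $\fR\sD\sC$.
\end{enumerate}
It is \emph{strong} iff it also satisfies
\begin{itemize}[leftmargin=3em]
\item[$(c^+)$] if $\sB$ is consistent and $\fR\sB\sC$, then $\fR\sD\sC$ for some maximally-consistent $\sD\supseteq\sB$.
\end{itemize}
It is \emph{euclidean} iff $\fR\sB\sC$ and $\fR\sB\sD$ always imply $\fR\sC\sD$.
\end{definition}

\begin{definition}
Given a modal relation $\fR$, \emph{support} at a base is defined as in \cite{EP}:
\[
\begin{array}{l@{\quad}c@{\quad}l}
\Vdash_{\sB,\fR}p & \mbox{iff} & p\in\overline{\sB}\\
\Vdash_{\sB,\fR}\bot & \mbox{iff} & \overline{\sB}=\At\\
\Vdash_{\sB,\fR}\phi\to\psi & \mbox{iff} & \mbox{for all $\sC\supseteq\sB$, $\Vdash_{\sC,\fR}\phi$ implies $\Vdash_{\sC,\fR}\psi$}\\
\Vdash_{\sB,\fR}\square\phi & \mbox{iff} & \mbox{$\Vdash_{\sD,\fR}\phi$ whenever $\sC\supseteq\sB$ and $\fR\sC\sD$.}
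\end{array}
\]
A formula is \emph{valid for} $\fR$ iff every base supports it.
\end{definition}

Conditions $(a)$--$(d)$ are those of \cite[Definition 11]{EP}, except that there $(d)$ is stated for all bases. That version cannot be met. By $(a)$, an inconsistent base has an inconsistent successor; the unrestricted $(d)$ makes this a successor of $\emptyset$, contrary to $(b)$.

Condition $(c^+)$ is inferred from $(c)$ by iteration in \cite[Appendix A]{EP}. The iteration need not reach a maximally-consistent base, and this affects which formulas are valid.

\begin{example}
\label{ex:finite}
Let $\fR\sB\sC$ iff both bases are inconsistent, or $\sB$ is finite and $\sC=\emptyset$. Finite bases are consistent and have finite proper extensions, so $\fR$ is a modal relation. A consistent base supports $\square\bot$ iff it is infinite. Every consistent base has an infinite consistent extension. So $\emptyset$ supports $\neg\neg\square\bot$ but not $\square\bot$.
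\end{example}

We study this phenomenon in Section \ref{sec:weak}. Strong relations avoid it because they are determined by their behaviour at valuations.

\begin{definition}
A \emph{successor map} $N$ assigns to each $v\in V$ a set $N(v)$ of consistent bases. Its Kripke model $M_N$ has the set of worlds $V$, makes $p$ true at $v$ iff $p\in v$, and has the relation
\[
Svu\quad\mbox{iff}\quad u\in[\sC]\mbox{ for some }\sC\in N(v).
\]
The successor map of a strong modal relation $\fR$ is $N(v)=\{\sC:\fR\sB_v\sC\}$.
\end{definition}

By $(c^+)$ and $(d)$, a strong relation and its successor map satisfy, for every consistent $\sB$,
\begin{equation}
\label{eq:recover}
\fR\sB\sC\quad\mbox{iff}\quad \sC\in N(v)\mbox{ for some }v\in[\sB].
\end{equation}
Conversely, given any $N$, define $\fR_N$ by (\ref{eq:recover}) at consistent bases, and let the successors of an inconsistent base be all the inconsistent bases. By Lemma \ref{lem:bases}, $\fR_N$ is a strong modal relation with successor map $N$.

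\begin{lemma}
\label{lem:truth}
Let $\fR$ be a modal relation.
\begin{enumerate}
\item Support is preserved under extension of the base, and inconsistent bases support every formula.
\item A consistent base supports $\square\phi$ iff all its successors support $\phi$.
\item If $\phi$ does not contain $\square$, then $\Vdash_{\sB,\fR}\phi$ iff $\phi$ is classically true under every $v\in[\sB]$.
\item If $\fR$ is strong, with successor map $N$, then for every $\phi$ we have $\Vdash_{\sB,\fR}\phi$ iff $M_N,v\vDash\phi$ for every $v\in[\sB]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first half of (1) is immediate from the clauses. The second is an induction on formulas, with $(a)$ used for $\square$. For (2), the successors of a consistent extension of $\sB$ are successors of $\sB$ by $(d)$, and those of an inconsistent extension support everything.

We prove (3) and (4) by induction on $\phi$. Atoms and $\bot$ are covered by Lemma \ref{lem:bases}. Suppose that $\sB$ supports $\psi\to\chi$ and that $\psi$ is true at $v\in[\sB]$. As $[\sB_v]=\{v\}$, the extension $\sB_v$ of $\sB$ supports $\psi$. Hence it supports $\chi$, and $\chi$ is true at $v$. Conversely, suppose that $\psi\to\chi$ is true throughout $[\sB]$ and that $\sC\supseteq\sB$ supports $\psi$. Then $\psi$, and so $\chi$, is true throughout $[\sC]$, and $\sC$ supports $\chi$. For $\square\psi$ in (4), both sides hold if $\sB$ is inconsistent. Otherwise, by (2), (\ref{eq:recover}), and the induction hypothesis, both sides say that $\psi$ is true throughout $[\sC]$ whenever $v\in[\sB]$ and $\sC\in N(v)$.
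\qed
\end{proof}

So a formula is valid for a strong relation iff it is true at every world of $M_N$. To confirm that strong relations give the intended semantics, we prove the main theorem of \cite{EP} for them. As in \cite{EP}, fresh atoms are used to keep worlds apart.

\begin{proposition}
\label{prop:EP}
For $\gamma=K,KT,K4$, or $S4$, the theorems of $\gamma$ are exactly the formulas valid for all strong modal relations that satisfy the frame conditions of $\gamma$.
\end{proposition}

\begin{proof}
If $\fR$ is reflexive, then $\sB_v\in N(v)$, so $S$ is reflexive. If $\fR$ is transitive, $\sC\in N(v)$, $u\in[\sC]$, and $\sD\in N(u)$, then $\fR\sC\sD$ by (\ref{eq:recover}), so $\sD\in N(v)$. Thus $S$ is transitive. Hence the theorems of $\gamma$ are valid.

If $\phi$ is not a theorem, it fails in a finite Kripke model on a $\gamma$-frame $(W,R)$. For $w\in W$, let $v_w$ consist of the atoms of $\phi$ true at $w$ and a fresh atom $d_w$. Let $N(v_w)$ be the set of bases $\sC$ s.t. $[\sC]=\{v_u\}$ for some $u$ with $Rwu$. For all other valuations, let $N(v)$ be the set of all consistent bases. On the atoms of $\phi$, the $v_w$ form a generated submodel of $M_N$ isomorphic to the given model, so $\phi$ is not valid for $\fR_N$. Since $[\sB]$ is closed under intersection, a consistent $\sB$ either has $[\sB]=\{v_w\}$ for some $w$ or is related to all consistent bases. It follows that $\fR_N$ is reflexive if $R$ is, and transitive if $R$ is.
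\qed
\end{proof}

\section{Euclidean Relations}
\label{sec:euclid}

\begin{definition}
$\Eu$ is the set of formulas valid for all euclidean strong modal relations. $\Es$ is the set of formulas all of whose substitution instances belong to $\Eu$.
\end{definition}

By Lemma \ref{lem:truth}, $\Eu$ includes $K$ and is closed under modus ponens and necessitation. So $\Es$ is the largest normal modal logic included in $\Eu$.

For a successor map $N$, let $\Acc(N)=\bigcup_{v\in V}N(v)$. We call $N$ \emph{euclidean} iff
\begin{equation}
\label{eq:euclid}
\mbox{for all $\sC,\sD\in\Acc(N)$, there is a $v\in[\sC]$ s.t. $\sD\in N(v)$.}
\end{equation}

\begin{lemma}
\label{lem:euclid}
A formula is in $\Eu$ iff it is true at every world of $M_N$ for every euclidean successor map $N$.
\end{lemma}

\begin{proof}
Let $\fR$ be strong and euclidean, with successor map $N$, and let $\sC,\sD\in\Acc(N)$. By $(d)$, we have $\fR\emptyset\sC$ and $\fR\emptyset\sD$. So $\fR\sC\sD$, and (\ref{eq:recover}) gives (\ref{eq:euclid}). Conversely, if $N$ satisfies (\ref{eq:euclid}), then $\fR_N$ relates any two members of $\Acc(N)$ and any two inconsistent bases, so it is euclidean. Now apply Lemma \ref{lem:truth}.
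\qed
\end{proof}

The following small example already shows the idea of our lower bound. One atom records which accessible base a valuation belongs to, and another records which one it sees.

\begin{example}
\label{ex:pairs}
Let $\sC_1=\{\Rightarrow r\}$ and $\sC_0=\{r\Rightarrow s:s\in\At\}$. Then $[\sC_1]$ consists of the valuations that contain $r$ and $[\sC_0]$ of those that do not. Put $N(v)=\{\sC_1\}$ if $p\in v$ and $N(v)=\{\sC_0\}$ otherwise. This map is euclidean. The formula $\lozenge r\to\square\lozenge r$ is false at $\{p\}$, since the successor $\{r\}$ satisfies $\square\neg r$.
\end{example}

\begin{proposition}
$\Es\subsetneq\Eu\subsetneq K5$.
\end{proposition}

\begin{proof}
Let $\delta$ be
$\lozenge\lozenge r\wedge\lozenge\lozenge\neg r\wedge\square((p\vee q)\wedge(p\to\square r)\wedge(q\to\square\neg r))$.
Suppose that $N$ is euclidean and $\delta$ is true at $w$, and take $\sC\in N(w)$. There are $\sD_0,\sD_1\in\Acc(N)$ s.t. $r$ is false somewhere in $[\sD_0]$ and true somewhere in $[\sD_1]$. By (\ref{eq:euclid}), there are $v_i\in[\sC]$ with $\sD_i\in N(v_i)$. Then $p\notin v_0$ and $q\notin v_1$, so $p\vee q$ is false at $v_0\cap v_1\in[\sC]$, a contradiction. Thus $\neg\delta\in\Eu$. With $\neg p$ substituted for $q$, however, $\delta$ is true everywhere in Example \ref{ex:pairs}. So $\neg\delta\notin\Es$.

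A non-theorem of $K5$ fails in a finite rooted euclidean Kripke model \cite{HR}. In such a model, any two worlds that have predecessors are related. Define $v_w$ as in Proposition \ref{prop:EP}, let $N(v_w)=\{\sB_{v_u}:Rwu\}$, and let $N$ be empty elsewhere. Then $N$ is euclidean and $M_N$ refutes the formula. So $\Eu\subseteq K5$, and Example \ref{ex:pairs} shows that the inclusion is strict.
\qed
\end{proof}

We now give a finite description of the counterexamples to a formula $\phi$. Let $\Sigma_\phi$ be the set of its subformulas and $P$ the set of its atoms. A \emph{type} is a set $t\subseteq\Sigma_\phi$ s.t. $\bot\notin t$ and, for $\psi\to\chi\in\Sigma_\phi$, we have $\psi\to\chi\in t$ iff $\psi\notin t$ or $\chi\in t$. For a type $t$ and a set of types $Y$, we write $t\rhd Y$ iff every $\psi$ with $\square\psi\in t$ belongs to every member of $Y$. In a Kripke model, the \emph{type of a world} is the set of members of $\Sigma_\phi$ true there. If $t$ is the type of $w$ and $Y$ consists of types of successors of $w$, then $t\rhd Y$.

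\begin{definition}
A \emph{quasimodel} for $\phi$ is a set $T$ of types together with a family $\mathcal{Y}$ of non-empty subsets of $T$ s.t.
\begin{itemize}[leftmargin=3em]
\item[(Q1)] if $t\in T$ and $\square\psi\in\Sigma_\phi\setminus t$, then some $Y\in\mathcal{Y}$ with $t\rhd Y$ has a member that omits $\psi$
\item[(Q2)] for all $Y,Z\in\mathcal{Y}$, there is a $t\in Y$ s.t. $t\rhd Z$.
\end{itemize}
It is \emph{Horn} iff, in addition,
\begin{itemize}[leftmargin=3em]
\item[(Q3)] for each $Y\in\mathcal{Y}$, the set $\{t\cap P:t\in Y\}$ is closed under binary intersection.
\end{itemize}
It \emph{refutes} $\phi$ iff some member of $T$ omits $\phi$.
\end{definition}

\begin{lemma}
\label{lem:quasi}
$\phi\notin\Es$ iff some quasimodel refutes $\phi$, and $\phi\notin\Eu$ iff some Horn quasimodel refutes $\phi$.
\end{lemma}

\begin{proof}
Suppose that $\sigma$ is a substitution, $N$ is euclidean, and $\sigma(\phi)$ is false somewhere in $M_N$. Put
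\[
t_v=\{\psi\in\Sigma_\phi:M_N,v\vDash\sigma(\psi)\},\qquad Y_{\sC}=\{t_v:v\in[\sC]\}.
\]
Let $T=\{t_v:v\in V\}$ and $\mathcal{Y}=\{Y_{\sC}:\sC\in\Acc(N)\}$. If $\sC\in N(v)$, then $t_v\rhd Y_{\sC}$. So (Q1) follows from the definition of $M_N$ and (Q2) from (\ref{eq:euclid}). If $\sigma$ is the identity, (Q3) follows from Lemma \ref{lem:bases}(1).

Conversely, let $(T,\mathcal{Y})$ refute $\phi$. We shall find a finite $W\subseteq V$, a surjection $\tau:W\to T$, a substitution $\sigma$, and sets $X_Y\subseteq W$ for $Y\in\mathcal{Y}$ s.t.
\begin{enumerate}[label=(\roman*)]
\item $X_Y$ is closed under binary intersection and $\tau(X_Y)=Y$
\item for $v\in W$ and $p\in P$, $\sigma(p)$ does not contain $\square$ and is true under $v$ iff $p\in\tau(v)$.
\end{enumerate}
This suffices. Put $N(v)=\{\sB_{X_Y}:Y\in\mathcal{Y},\ \tau(v)\rhd Y\}$ for $v\in W$, and let $N$ be empty elsewhere. By Lemma \ref{lem:bases}(2), $[\sB_{X_Y}]=X_Y$, so $N$ is euclidean by (Q2). By induction on $\psi\in\Sigma_\phi$, for all $v\in W$, we have $M_N,v\vDash\sigma(\psi)$ iff $\psi\in\tau(v)$. In the case of $\square$, the right-to-left direction is the definition of $\rhd$ and the other direction is (Q1). Hence $\sigma(\phi)\notin\Eu$.

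For an arbitrary quasimodel, enumerate $T$ as $t_1,\dots,t_m$ and take distinct atoms $d_1,\dots,d_{m+1}$. Let $W$ consist of the valuations $v_i=\{d_1,\dots,d_i\}$ for $1\le i\le m$. Put $\tau(v_i)=t_i$, $X_Y=\tau^{-1}(Y)$, and
\[
\sigma(p)=\bigvee\{d_i\wedge\neg d_{i+1}:p\in t_i\}.
\]
Then (ii) is clear, and (i) holds because $W$ is a chain. So $\phi\notin\Es$.

For a Horn quasimodel, we let $\sigma$ be the identity. Take distinct atoms $c_t$, $d_t$, and $e_Y$ outside $P$, for $t\in T$ and $Y\in\mathcal{Y}$. For each non-empty $A\subseteq Y$, put
\[
v_{Y,A}=\Bigl(P\cap\bigcap A\Bigr)\cup\{e_Y\}\cup\{d_t:t\in Y\setminus A\},
\]
and let $X_Y$ be the set of these valuations. Distinct pairs $(Y,A)$ give distinct valuations, and $v_{Y,A}\cap v_{Y,A'}=v_{Y,A\cup A'}$. By (Q3), we can choose $\tau(v_{Y,A})\in Y$ whose atoms are exactly $P\cap\bigcap A$. When $A=\{t\}$, we choose $t$. Let $W$ consist of all the $v_{Y,A}$ and, for each $t\in T$, the valuation $(t\cap P)\cup\{c_t\}$, which $\tau$ sends to $t$. Then (i) and (ii) hold, and $\phi\notin\Eu$.
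\qed
\end{proof}

\section{Complexity}
\label{sec:complexity}

\begin{theorem}
\label{thm:complexity}
$\Eu$ and $\Es$ are coNEXPTIME-complete under polynomial-time many-one reductions. Every set $L$ with $\Es\subseteq L\subseteq\Eu$ is coNEXPTIME-hard, even on formulas of modal depth four.
\end{theorem}

We start with the problem from which we reduce, here and in Section \ref{sec:weak}.

\begin{definition}
A \emph{pair constraint} consists of numbers $1\le n\le\ell$, written in unary, and a propositional formula $\beta(x,y)$ in the atoms $x=x_1,\dots,x_\ell$ and $y=y_1,\dots,y_\ell$. The \emph{address} of a word $a\in\{0,1\}^\ell$ is its first $n$ bits, also read as a number modulo $2^n$. We consider only formulas $\beta$ that have, as a conjunct, the statement that if $x$ and $y$ have the same address then $x=y$. A \emph{solution} is a set $F\subseteq\{0,1\}^\ell$ s.t. every address occurs in $F$ and $\beta(a,b)$ is true for all $a,b\in F$.
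\end{definition}

A solution therefore contains exactly one word with each address.

\begin{lemma}
\label{lem:pair}
It is NEXPTIME-hard to decide whether a pair constraint has a solution.
\end{lemma}

\begin{proof}
The following problem is NEXPTIME-hard \cite[Section 6.1]{BGG}: given a finite set of tiles with horizontal and vertical matching relations, and a sequence of $m$ tiles, decide whether the $2^m\times2^m$ torus has a tiling whose first row begins with that sequence. Let $n=2m$. An address names a cell, and the remaining bits of a word name a tile. Besides its obligatory conjunct, $\beta(x,y)$ says that $x$ names a tile from the given set, that this is the prescribed tile if the cell of $x$ is one of the first $m$ cells, and that the two tiles match if the cell of $y$ is immediately to the right of, or above, that of $x$. Adding one to a binary number is expressed by a formula of quadratic size, so $\beta$ can be written in polynomial time. Its solutions are the required tilings.
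\qed
\end{proof}

The plan is to represent each word of a solution by an accessible base. A valuation carries in $x$ the word of a base to which it belongs and in $y$ the word of a base that it sees. Condition (\ref{eq:euclid}) then supplies a valuation for every pair of words.

Given a pair constraint, let $\nu(x,y)$ be a propositional formula of polynomial size saying that the address of $y$ is one more than that of $x$, modulo $2^n$. Define
\begin{align*}
\mu_1 &:= \bigwedge_{i=1}^{\ell}\bigl((y_i\to\square x_i)\wedge(\neg y_i\to\square\neg x_i)\bigr)\\
\mu_2 &:= \lozenge\top\to\beta(x,y)\\
\mu_3 &:= \lozenge\top\to\lozenge(\lozenge\top\wedge\nu(x,y))\\
\theta &:= \lozenge\top\wedge\square\square(\mu_1\wedge\mu_2\wedge\mu_3).
\end{align*}
We write $x(v)$ and $y(v)$ for the words that a valuation $v$ assigns to $x$ and $y$.

\begin{lemma}
\label{lem:yes}
If the pair constraint has a solution, then $\neg\theta\notin\Eu$.
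\end{lemma}

\begin{proof}
Let $F$ be a solution. For $a\in F$, put
\[
\sC_a=\{\Rightarrow x_i:a_i=1\}\cup\{x_i\Rightarrow p:a_i=0,\ p\in\At\}.
\]
Since valuations are proper subsets of $\At$, we have $[\sC_a]=\{v:x(v)=a\}$. Let $N(v)=\{\sC_{y(v)}\}$ if both $x(v)$ and $y(v)$ are in $F$, and $N(v)=\emptyset$ otherwise. For $a,b\in F$, any $v$ with $x(v)=a$ and $y(v)=b$ is in $[\sC_a]$ and has $\sC_b\in N(v)$. So $N$ is euclidean.

Where $N(v)=\emptyset$, all three $\mu_j$ are trivially true. Suppose that $x(v)=a$ and $y(v)=b$ are in $F$. The successors of $v$ are the valuations $u$ with $x(u)=b$, so $\mu_1$ is true at $v$. So is $\mu_2$, because $\beta(a,b)$ is true. For $\mu_3$, let $c\in F$ have the address following that of $b$, and take a successor $u$ with $x(u)=b$ and $y(u)=c$. Thus the $\mu_j$ are true everywhere, and $\theta$ is true wherever $N(v)\neq\emptyset$.
\qed
\end{proof}

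\begin{lemma}
\label{lem:no}
If $\neg\theta\notin\Es$, then the pair constraint has a solution.
\end{lemma}

\begin{proof}
Some substitution instance of $\theta$ is true at a world $w$ of $M_N$, with $N$ euclidean. Reinterpret each atom by the truth set of the formula substituted for it. We obtain a model on the frame of $M_N$ in which $\theta$ is true at $w$. In this proof, truth, $x(v)$, and $y(v)$ refer to that model; the sets $[\sC]$ and the map $N$ are unchanged.

Let $U=\bigcup\{[\sC]:\sC\in\Acc(N)\}$. Every successor of any world lies in $U$. As $w$ satisfies $\lozenge\top$, there is a $\sC\in N(w)$. For each $\sD\in\Acc(N)$, (\ref{eq:euclid}) gives a $v\in[\sC]$ with $\sD\in N(v)$, so every member of $[\sD]$ is reached from $w$ in exactly two steps. Hence $\mu_1,\mu_2,\mu_3$ are true throughout $U$.

By (\ref{eq:euclid}), every $\sC\in\Acc(N)$ belongs to $N(v)$ for some $v\in U$. By $\mu_1$, therefore, $x$ has a constant value $a(\sC)$ on $[\sC]$, and
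\begin{equation}
\label{eq:pointer}
y(v)=a(\sC)\quad\mbox{whenever $v\in U$ and $\sC\in N(v)$.}
\end{equation}
We show that the non-empty set $F=\{a(\sC):\sC\in\Acc(N)\}$ is a solution.

Given $\sC,\sD\in\Acc(N)$, take $v\in[\sC]$ with $\sD\in N(v)$. Then $x(v)=a(\sC)$, $y(v)=a(\sD)$, and $v$ has a successor. By $\mu_2$, $\beta(a(\sC),a(\sD))$ is true.

Given $\sC\in\Acc(N)$, take $v\in U$ with $\sC\in N(v)$. By $\mu_3$, some successor $u$ of $v$ satisfies $\lozenge\top\wedge\nu(x,y)$. Take $\sD\in N(u)$. By $\mu_1$ and (\ref{eq:pointer}), $x(u)=y(v)=a(\sC)$ and $y(u)=a(\sD)$. So the set of addresses occurring in $F$ is closed under adding one modulo $2^n$, and it contains every address.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:complexity}]
Let $\Es\subseteq L\subseteq\Eu$. By Lemmas \ref{lem:yes} and \ref{lem:no}, $\neg\theta\in L$ iff the pair constraint has no solution. The formula $\neg\theta$ has modal depth four, so Lemma \ref{lem:pair} gives the lower bound.

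For the upper bounds, we use Lemma \ref{lem:quasi}. Let $m=|\Sigma_\phi|$, so that there are at most $2^m$ types. Conditions (Q2) and (Q3) are preserved when members of $\mathcal{Y}$ are discarded, and (Q1) needs only one $Y$ for each pair $(t,\square\psi)$. We may therefore assume that $|\mathcal{Y}|\le m2^m$. A quasimodel of this size can be guessed and checked, with or without (Q3), in exponential time.
\qed
\end{proof}

The logic $K5$ is in coNP \cite{HR}, and $\mathrm{NP}\neq\mathrm{NEXPTIME}$ by the nondeterministic time hierarchy theorem. This gives the following:

\begin{corollary}
There is no polynomial-time function $f$ s.t., for all $\phi$, we have $\phi\in\Eu$ iff $f(\phi)\in K5$. The same holds for $\Es$.
\end{corollary}

\section{Hilbert Systems}
\label{sec:axioms}

Reflexivity and transitivity of strong relations are each captured by one axiom. We now show that no comparable list of axioms exists for the euclidean condition. Consider the following variants of the axioms of Hughes \cite{Hughes}:
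\[
h_n\;:=\;\lozenge\top\to\lozenge\bigwedge_{i=1}^{n}(\square p_i\to p_i).
\]
By a \emph{graph} we mean a symmetric irreflexive Kripke frame. It is \emph{$n$-colourable} iff its worlds can be coloured with $n$ colours so that related worlds have different colours.

\begin{lemma}
\label{lem:hughes}
Every $h_n$ is in $\Es$, and $h_n$ is not valid in any $n$-colourable graph that has an edge.
\end{lemma}

\begin{proof}
Let $N$ be euclidean and $\sC\in N(v)$. Taking $\sD=\sC$ in (\ref{eq:euclid}), we get a $u\in[\sC]$ with $\sC\in N(u)$. So $Svu$ and $Suu$. Thus every world of $M_N$ that has a successor has a reflexive one, and all substitution instances of $h_n$ are true.

Given an $n$-colouring of a graph, make $p_i$ false exactly at the worlds of colour $i$. Then $\square p_i\to p_i$ is false at each world of colour $i$, so $h_n$ is false at every world that has a successor.
\qed
\end{proof}

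Since $\Eu$ is not closed under substitution, a fair notion of axiomatization must allow axioms that are asserted only for atoms.

\begin{definition}
A \emph{scheme} is a formula whose atoms are divided into \emph{formula letters} and \emph{atomic letters}. Its \emph{width} is the total number of its letters. An \emph{instance} is obtained by substituting arbitrary formulas for the formula letters and pairwise distinct atoms for the atomic letters. The \emph{Hilbert system} given by a set of schemes has their instances as axioms, and modus ponens and necessitation as rules.
\end{definition}

Nothing is lost by requiring distinct atoms, since identifying atomic letters only produces further schemes of smaller width.

\begin{theorem}
\label{thm:width}
Suppose that a Hilbert system is given by a possibly infinite set of schemes of width at most $k$, and that all its axioms are in $\Eu$. Then it does not prove $h_n$ for $n=2^k+k+1$. In particular, its set of theorems is neither $\Eu$ nor $\Es$.
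\end{theorem}

\begin{proof}
Let $M$ be the model on the complete graph with worlds $1,\dots,n$ in which $p_i$ is false exactly at $i$ and all other atoms are true everywhere. As in Lemma \ref{lem:hughes}, $h_n$ is false in $M$. The two rules preserve truth at all worlds, so it is enough to show that each axiom is true throughout $M$.

Consider an instance of one of the schemes, obtained by substituting atoms $a_1,\dots,a_i$ and formulas $\psi_1,\dots,\psi_j$, where $i+j\le k$. Each atom is false at no more than one world. So $a_1,\dots,a_i$ are all true at $2^k+1$ or more worlds, and two of these, $z\neq z'$, agree on all of $\psi_1,\dots,\psi_j$.

Take fresh atoms $r_1,\dots,r_j$. Let $\lambda_m$ be $r_m$ if $\psi_m$ is true at $z$, and $\neg r_m$ otherwise. Obtain $M'$ from $M$ by interpreting each $r_m$ so that $\lambda_m$ has in $M'$ the truth set that $\psi_m$ has in $M$. Let $\phi$ be the instance of the same scheme given by $a_1,\dots,a_i$ and $\lambda_1,\dots,\lambda_j$. Then $\phi$ is an axiom, so $\phi\in\Eu$, and $\phi$ has in $M'$ the truth set that the original instance has in $M$. Moreover, all atoms of $\phi$ are true at both $z$ and $z'$.

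Let $t_w\subseteq\Sigma_\phi$ be the type of $w$ in $M'$. Exchanging $z$ and $z'$ is an automorphism of the graph that preserves the atoms of $\phi$, so $t_z=t_{z'}$. Let $T$ be the set of all the $t_w$, and let $\mathcal{Y}$ consist of the sets $\{t_z,t_u\}$ for $1\le u\le n$. We check that this is a Horn quasimodel.

For (Q1), if $\square\psi$ is false at $w$, then $\psi$ is false at some $u\neq w$. The world $w$ sees $u$ and at least one of $z$ and $z'$, so $t_w\rhd\{t_z,t_u\}$. For (Q2), every world is seen by $z$ or by $z'$, so $t_z\rhd Z$ for every $Z\in\mathcal{Y}$. For (Q3), $t_z$ contains every atom of $\phi$.

By Lemma \ref{lem:quasi}, this quasimodel does not refute $\phi$. So $\phi$ is true throughout $M'$, and the original instance is true throughout $M$.
\qed
\end{proof}

This leaves open the possibility of an infinite list of Sahlqvist axioms for $\Es$. Recall that a formula is \emph{canonical} iff it is valid in the canonical frame of the normal modal logic that it axiomatizes, and that Sahlqvist formulas are canonical \cite{BdRV}.

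\begin{theorem}
\label{thm:canonical}
If $\Gamma\subseteq\Es$ has only finitely many non-canonical members, then the normal modal logic axiomatized by $\Gamma$ omits some $h_n$. Hence every axiomatization of $\Es$ has infinitely many non-canonical axioms.
\end{theorem}

We use two published results. An \emph{inverse sequence} consists of frames $F_0,F_1,\dots$ and surjective bounded morphisms $f_i:F_{i+1}\to F_i$. Its \emph{limit} is the Kripke frame of all sequences $(w_i)$ with $f_i(w_{i+1})=w_i$, in which two sequences are related iff they are related in every coordinate.
\begin{itemize}[leftmargin=3em]
\item[(F1)] For every $k$, there is an inverse sequence of finite graphs, none of them $k$-colourable, whose limit is a $2$-colourable graph \cite{HV}.
\item[(F2)] A canonical formula that is valid in every member of an inverse sequence of finite frames is valid in its limit. See \cite{GH}, or \cite[Proposition 2.5 and Lemma 2.6]{Kikot}.
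\end{itemize}

To apply them, we need to turn graphs that require many colours into frames that validate large parts of $\Es$. For a graph $G$, let $J(G)$ consist of three disjoint copies of $G$, together with all edges between different copies.

\begin{lemma}
\label{lem:join}
If $\phi\in\Es$ and $G$ is a finite or infinite graph that is not $2^{|\Sigma_\phi|}$-colourable, then $\phi$ is valid in $J(G)$.
\end{lemma}

\begin{proof}
Take any model on $J(G)$. Let $t_w$ be the type of $w$, and let $T$ be the set of these types. There are too few types to colour $G$. So, for each $j\in\{1,2,3\}$, copy $j$ contains an edge whose two ends have the same type $s_j$. We have $s_j\rhd\{s_j\}$ because of this edge, and $s_j\rhd\{t_u\}$ for every $u$ outside copy $j$. In particular, $s_j\rhd\{s_1,s_2,s_3\}$.

Let $\mathcal{Y}$ consist of the sets
\[
Y_{i,u}=\{t_u\}\cup\{s_j:j\neq i\},
\]
where $i\in\{1,2,3\}$ and $u$ is any world. For (Q1), suppose that $\square\psi$ is false at a world $w$ of copy $i$, and let $u$ be a successor at which $\psi$ is false. As $w$ sees $u$ and all worlds of the other two copies, $t_w\rhd Y_{i,u}$. For (Q2), given $Y_{i,u}$ and $Y_{i',u'}$, choose $j$ different both from $i$ and from the copy that contains $u'$. Then $s_j\in Y_{i,u}$ and $s_j\rhd Y_{i',u'}$.

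So $(T,\mathcal{Y})$ is a quasimodel. By Lemma \ref{lem:quasi}, every $t_w$ contains $\phi$.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:canonical}]
Choose $m\ge2$ s.t. $m>2^{|\Sigma_\phi|}$ for every non-canonical $\phi\in\Gamma$. Suppose, for a contradiction, that $h_{3m}$ is derivable from $\Gamma$, and hence from a finite $\Gamma_0\subseteq\Gamma$. Choose $k$ s.t. $k\ge2^{|\Sigma_\phi|}$ for every $\phi\in\Gamma_0$.

Take the sequence given by (F1) for $k$. Add to each of its graphs a disjoint complete graph on $m$ worlds, and extend the morphisms by the identity. We obtain an inverse sequence of finite graphs $G_i$, none of them $k$-colourable, whose limit $G$ has chromatic number exactly $m$.

Applying the morphisms in each copy gives surjective maps $J(G_{i+1})\to J(G_i)$. These are bounded morphisms: they preserve edges, and the back condition is inherited within a copy and follows from surjectivity between copies. The limit of this sequence is isomorphic to $J(G)$.

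By Lemma \ref{lem:join}, all of $\Gamma_0$ is valid in every $J(G_i)$. By (F2), its canonical members are valid in $J(G)$. Its non-canonical members are valid in $J(G)$ by Lemma \ref{lem:join} and the choice of $m$. So $h_{3m}$ is valid in $J(G)$. But $J(G)$ is $3m$-colourable, which contradicts Lemma \ref{lem:hughes}.
\qed
\end{proof}

\section{The Original Extension Condition}
\label{sec:weak}

We now drop $(c^+)$ and allow all modal relations in the sense of Definition \ref{def:relation}. Example \ref{ex:finite} showed that classical reasoning can then fail for boxed formulas. We show that this has consequences for complexity which no longer depend on the euclidean condition.

\begin{theorem}
\label{thm:weak}
Let $\mathcal{K}$ be a class of modal relations that contains all reflexive and transitive modal relations, or contains all euclidean modal relations. Then validity for all members of $\mathcal{K}$ is coNEXPTIME-hard, even on substitution instances of classical tautologies that have modal depth one.
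\end{theorem}

The mechanism is different from that of Section \ref{sec:complexity}, so we sketch it first. The failure of a boxed formula at a base $\sB$ will force a binary tree of extensions of $\sB$. The leaves put into $[\sB]$ two valuations for each address, which store a word in a left and in a right register, respectively. Since $[\sB]$ is closed under intersection, it also contains a valuation that stores any given left word together with any given right word. The pair constraint is checked there. The proof has four steps:
\begin{enumerate}
\item Construct a formula $\phi$ from a pair constraint.
\item Extract a solution from any modal relation for which $\phi$ is not valid.
\item Given a solution, construct a reflexive and transitive modal relation and a euclidean one.
\item Show that $\phi$ is valid for neither of them.
\end{enumerate}

\begin{proof}
For step 1, fix a pair constraint $(n,\ell,\beta)$. We use distinct atoms $z_0,\dots,z_n$, $q_0,\dots,q_n$, and $r^e_{i,b}$, where $e,b\in\{0,1\}$ and $1\le i\le\ell$. We write $z_i^1$ for $z_i$ and $z_i^0$ for $\neg z_i$.

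Register $e$ of a valuation $v$ \emph{holds} the word $a\in\{0,1\}^\ell$ iff, for all $i$ and $b$, we have $r^e_{i,b}\in v$ exactly when $b=a_i$. It is \emph{full} iff all the $r^e_{i,b}$ are in $v$. For $s=s_0\cdots s_n\in\{0,1\}^{n+1}$, a valuation is an \emph{$s$-record} iff it satisfies $z_i^{s_i}$ for all $i$, its register $s_0$ holds a word with address $s_1\cdots s_n$, and its other register is full. There are propositional formulas $\rho$ and $\kappa$ of polynomial size that say the following:
\begin{itemize}
\item $\rho$: the valuation is an $s$-record for some $s$
\item $\kappa$: if register $0$ holds a word $a$ and register $1$ holds a word $a'$, then $\beta(a,a')$.
\end{itemize}
Put $\alpha_i=\square q_i$ for $0\le i\le n$, and $\alpha_{n+1}=\neg\rho$. For $0\le i\le n$ and $b\in\{0,1\}$, let
\[
\eta_{i,b}:=(z_i^b\to\alpha_{i+1})\to\alpha_i .
\]
With implications associated to the right, define
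\[
\phi:=\kappa\to\eta_{0,0}\to\eta_{0,1}\to\cdots\to\eta_{n,0}\to\eta_{n,1}\to\alpha_0 .
\]
This formula has modal depth one. It is an instance of a tautology, because classically one of $z_0^0$ and $z_0^1$ is false, so that $\eta_{0,0}$ and $\eta_{0,1}$ together imply $\alpha_0$.

For step 2, suppose that $\phi$ is not valid for some modal relation. Then some base $\sB$ supports $\kappa$ and all the $\eta_{i,b}$, but not $\alpha_0$. For each binary word $s$ of length $i\le n+1$, we find a base $\sD_s\supseteq\sB$ that supports $z_j^{s_j}$ for all $j<i$ and does not support $\alpha_i$. For the empty word, take $\sB$. If $\sD_s$ has been found and $i\le n$, then $\sD_s$ supports $\eta_{i,b}$, so it does not support $z_i^b\to\alpha_{i+1}$. Hence it has an extension $\sD_{sb}$ that supports $z_i^b$ and not $\alpha_{i+1}$.

When $s$ has length $n+1$, the base $\sD_s$ does not support $\neg\rho$. By Lemma \ref{lem:truth}(3), $[\sD_s]\subseteq[\sB]$ contains an $s$-record. For each $e\in\{0,1\}$ and each address $c$, choose an $ec$-record in $[\sB]$, and let $a_{e,c}$ be the word that its register $e$ holds. For addresses $c$ and $d$, the intersection of the chosen $0c$-record and the chosen $1d$-record is in $[\sB]$. Its registers hold $a_{0,c}$ and $a_{1,d}$, and it satisfies $\kappa$. So $\beta(a_{0,c},a_{1,d})$ is true. Taking $c=d$ gives $a_{0,c}=a_{1,c}$. Therefore the words $a_{0,c}$ form a solution.

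For step 3, let $F$ be a solution. For $t\in\{0,1\}^{n+1}$, let $v_t$ be the $t$-record whose register $t_0$ holds the member of $F$ with address $t_1\cdots t_n$ and whose only atoms, apart from the $z_i$ and $r^e_{i,b}$ that this requires, are $q_0,\dots,q_n$. Let $X$ be the closure of the set of these records under binary intersection.

Every member of $X$ satisfies $\kappa$. To see this, consider an intersection of records $v_t$. If none of them has $t_0=e$, then register $e$ of the intersection is full. If two distinct ones have $t_0=e$, then at some position of register $e$ both atoms are missing. So if both registers hold words, exactly one record of each kind was used, and both words are in $F$.

Call a base \emph{lean} iff it contains only finitely many rules of the form $p\Rightarrow p$. Adding or removing such rules does not change $[\sB]$. No maximally-consistent base is lean. For $0\le i\le n$, let $D_i$ be the set of consistent bases $\sB$ that satisfy at least one of the following:
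\begin{enumerate}[label=(\roman*)]
\item $q_j\notin\overline{\sB}$ for some $j\le i$
\item $\sB$ is lean and there is a word $s$ of length $i$ s.t. $v_t\in[\sB]$ for all $t$ that extend $s$.
\end{enumerate}
Each $D_i$ is closed under taking subsets of its members, and $D_0\subseteq\dots\subseteq D_n$. Moreover,
\begin{equation}
\label{eq:extend}
\mbox{each $\sB\in D_i$ is maximally-consistent or has a proper extension in $D_i$.}
\end{equation}
In case (i), take $\sB_v$ with $v=\overline{\sB}$. In case (ii), add one more rule $p\Rightarrow p$.

For $0\le i\le n$, let $\sC_i=\{\Rightarrow q_j:0\le j\le n,\ j\neq i\}$. By (ii), every $\sC_i$ is in $D_0$. On consistent bases, define
\[
\begin{array}{l@{\quad}c@{\quad}l}
\fR_1\sB\sC & \mbox{iff} & \mbox{for all $i$, $\sC\in D_i$ implies $\sB\in D_i$}\\
\fR_2\sB\sC & \mbox{iff} & \mbox{for some $i$, $\sC=\sC_i$ and $\sB\in D_i$.}
\end{array}
\]
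Extend both relations by all pairs of inconsistent bases, so that $(a)$ and $(b)$ hold. Condition $(d)$ holds because each $D_i$ is closed downwards. For $\fR_2$, condition $(c)$ follows from (\ref{eq:extend}). For $\fR_1$, apply (\ref{eq:extend}) to the least $i$ with $\sC\in D_i$; if there is no such $i$, every consistent base is related to $\sC$. So both are modal relations. Clearly $\fR_1$ is reflexive and transitive. The relation $\fR_2$ is euclidean, because $\sC_i\in D_j$ for all $i$ and $j$.

For either relation $\fR$, every consistent $\sB$, and $0\le i\le n$, we claim that
\begin{equation}
\label{eq:box}
\Vdash_{\sB,\fR}\square q_i\quad\mbox{iff}\quad\sB\notin D_i .
\end{equation}
We use Lemma \ref{lem:truth}(2). For $\fR_2$, the only possible successor that does not support $q_i$ is $\sC_i$, and it is a successor of $\sB$ iff $\sB\in D_i$. For $\fR_1$, if $\sB\notin D_i$, then no successor of $\sB$ is in $D_i$, so by (i) all of them support $q_i$. If $\sB\in D_i$, let $u=\At\setminus\{q_i\}$. The base $\sB_u$ is not lean, so it is in $D_j$ iff $j\ge i$. Hence $\fR_1\sB\sB_u$, and $\sB_u$ does not support $q_i$. This proves (\ref{eq:box}).

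For step 4, fix either relation. Let $\sA$ be $\sB_X$ with all rules $p\Rightarrow p$ removed. By Lemma \ref{lem:bases}(2), $[\sA]=X$. So $\sA$ supports $\kappa$ and every $q_j$. By (ii), $\sA\in D_0$, so $\sA$ does not support $\alpha_0$.

It remains to show that $\sA$ supports each $\eta_{i,b}$. Let $\sB\supseteq\sA$ be a base that does not support $\alpha_i$. We must show that it does not support $z_i^b\to\alpha_{i+1}$. The base $\sB$ is consistent and, by (\ref{eq:box}), belongs to $D_i$. As it supports every $q_j$, it satisfies (ii), for some word $s$ of length $i$. Put
\[
\sB'=\begin{cases}
\sB\cup\{\Rightarrow z_i\} & \mbox{if $b=1$}\\
\sB\cup\{z_i\Rightarrow p:p\in\At,\ p\neq z_i\} & \mbox{if $b=0$.}
\end{cases}
\]
Then $\sB'$ is lean, it supports $z_i^b$, and $v_t\in[\sB']$ for all $t$ that extend $sb$. If $i<n$, then $\sB'\in D_{i+1}$, so by (\ref{eq:box}) it does not support $\alpha_{i+1}$. If $i=n$, then $[\sB']$ contains the record $v_{sb}$, so $\sB'$ does not support $\neg\rho$, which is $\alpha_{n+1}$. In both cases $\sB$ does not support $z_i^b\to\alpha_{i+1}$, as required.

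Thus $\sA$ does not support $\phi$, for either $\fR_1$ or $\fR_2$. At least one of these relations is in $\mathcal{K}$. Together with step 2, this shows that $\phi$ is valid for all members of $\mathcal{K}$ iff the pair constraint has no solution. Lemma \ref{lem:pair} completes the proof.
\qed
\end{proof}

The theorem applies to the classes of modal relations given by the frame conditions of $K$, $KT$, $K4$, $S4$, and $K5$. None of them validates all instances of classical tautologies. Since these five logics are in PSPACE \cite{Ladner,HR}, validity for any of the classes has no polynomial-time translation into the intended logic unless $\mathrm{PSPACE}=\mathrm{NEXPTIME}$.

\section{Conclusion}

We have found the limits of two readings of the semantics of \cite{EP}, both with $(d)$ restricted to consistent bases. With the strong extension condition, reflexivity and transitivity give the expected logics, while the euclidean condition gives a coNEXPTIME-complete set of validities that has no Hilbert system of bounded width. Its substitution-closed part has no canonical axiomatization. So a correspondence theory for this semantics cannot assign Sahlqvist axioms to every universal Horn frame condition. With the original extension condition, the coNEXPTIME lower bound already applies to the classes intended for $K$, $KT$, $K4$, and $S4$.

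Our lower bounds do not cover euclidean relations that are also required to be transitive or reflexive, or the different relations used in \cite{EPS5}. Questions that remain include the following: whether the lower bound of Theorem \ref{thm:weak} is tight for the five classes just mentioned; whether $\Eu$ and $\Es$ have perspicuous infinite axiomatizations, or finite ones with additional rules; and which other frame conditions give, on strong modal relations, the same logic as on Kripke frames.

\end{document}
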